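# Resolution Limits of Heat Kernels on Virtual Persistence Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** A heat kernel on virtual persistence diagrams is determined by a diffusion time and by conductances on pairs of persistence intervals. These kernels are Lipschitz for the 1-Wasserstein distance. We bound how well they can separate diagrams. For intervals with endpoints in $\{0,\dots,n\}$, for $2\le r\le n/6$, and for every choice of conductances and time, we find two one-interval diagrams at Wasserstein distance at least $r$ whose kernel distance is at most $C(\log r)^{3/2}$ times the Lipschitz constant. When the conductances are fixed and time tends to infinity, the factor improves to $C\sqrt{\log r}$. Nearest-neighbor conductances attain this order, whereas a Gaussian kernel outside the family attains order $\sqrt{r/\log r}$. The proofs use a maximum principle for the XY model and a sharp bound on effective resistances in a square.

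## 1 Introduction

The persistence diagrams of a finite filtration generate a lattice of virtual persistence diagrams, which carries a translation-invariant 1-Wasserstein metric $\rho$ [3]. Fanning and Aktas [9] construct heat kernels $k_t$ on this lattice by damping characters according to a graph Dirichlet energy. They prove Lipschitz bounds for the associated reproducing kernel Hilbert spaces, and they leave the conductances of the graph free. Since a constant kernel is also Lipschitz, it is natural to ask how much separation a stable heat kernel retains, and how much a good choice of conductances can add.

For a nonzero real translation-invariant positive definite kernel $k$, put
$$
\delta_k(\alpha,\beta)^2=2-\frac{2k(\alpha,\beta)}{k(0,0)},\qquad
L(k)=\sup_{\alpha\ne\beta}\frac{\delta_k(\alpha,\beta)}{\rho(\alpha,\beta)},\qquad
\omega_k(r)=\inf_{\rho(\alpha,\beta)\ge r}\delta_k(\alpha,\beta).
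$$
These are the normalized kernel distance, its Lipschitz constant, and its compression function. A large ratio $\omega_k(r)/L(k)$ means that all Wasserstein changes of size at least $r$ stand out against all unit changes. For $k=k_t$ we write $\delta_t,L_t,\omega_t$.

Throughout, intervals have endpoints in $\{0,\dots,n\}$, the ground metric is $\ell^\infty$, and $r\ge2$ is an integer. *Conductances* are arbitrary symmetric nonnegative weights whose support is a connected graph. The letters $c,C$ denote positive absolute constants.

**Objective.** The first objective is a limit on $\omega_t(r)/L_t$ that holds for all conductances and times. The second is the optimal order of this ratio at long times. The third is to decide whether the limit comes from the heat construction or from the Wasserstein geometry.

**Main Results.** The first result makes no assumption on the size, range, or regularity of the conductances.

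**Theorem (Theorem 4.1).** *Let $n\ge6r$. For all conductances and all $t>0$, there are one-interval diagrams $e_x,e_y$ with*
$$
\rho(e_x,e_y)\ge r,\qquad \delta_t(e_x,e_y)\le CL_t(\log r)^{3/2}.
$$
*If $L_t(\log r)^{3/2}\le c$, the upper bound improves to $CL_t\log r$.*

Thus $\omega_t(r)\ge1$ requires $r\ge\exp(cL_t^{-2/3})$. Corollary 4.3 gives the same requirement for mixtures of heat kernels over time.

**Theorem (Theorems 5.5 and 6.2).** *Let $n\ge6r$. For all fixed conductances,*
$$
\limsup_{t\to\infty}\frac{\omega_t(r)}{L_t}\le C\sqrt{\log r}.
$$
*For unit conductances between neighboring intervals, $\omega_t(r)/L_t\ge c\sqrt{\log r}$ whenever $t\ge\max\{1,\log r\}$.*

At long times, therefore, no choice of conductances improves on the nearest-neighbor choice by more than a constant factor. The upper bound comes from a statement about electrical networks with arbitrary edges. If all neighbors in a square of side $2r$ have effective resistance at most $1$, then two points at distance at least $r$ have effective resistance at most $C\log r$ (Theorem 5.4).

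Other kernels do much better. Proposition 6.3 gives, for every $n$ and $r$, a translation-invariant kernel with $\omega_k(r)\ge1$ and $L(k)\le C\sqrt{\log r/r}$.

### 1.1 Related work

The closest work is [9] and its sequels. The paper [10] introduces mixtures over time and explains why a linear reverse bound should not be expected. The paper [11] characterizes the metric pairs whose diagrams have a Lipschitz Hilbert embedding with uniformly continuous inverse. Carrière and Bauer [5] give distortion bounds that apply to all Hilbert feature maps. By Proposition 6.3, no obstruction valid for all kernels can give a logarithmic bound. To our knowledge, no such bound for heat kernels was known.

The heat measure is the Gibbs measure of a ferromagnetic XY model. Lemma 3.1 is a polynomial version of the Lee–Yang theorem for plane rotators [8, 17], and deducing Gaussian bounds from such theorems goes back to Newman [20]. Fröhlich and Spencer [12] prove power-law lower bounds on correlations for the nearest-neighbor planar model at low temperature. Disertori and Mihailescu [7] give lower bounds on general graphs, with errors depending on the smallest coupling and on the lengths of generating cycles. Our hypothesis concerns only the correlations of neighboring spins, which need not interact directly. The exploration in Section 4 is modeled on level-set explorations of the Gaussian free field [2, 24].

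Under regularity assumptions, Sasaya [23] shows that resistance metrics have Ahlfors regular conformal dimension below two. Theorem 5.4 is a quantitative obstruction of a related kind, without regularity assumptions. Its proof borrows the median construction for quasi-states [1], the comparison of covering numbers with area [4], and the use of short separators in width estimates [21].

### 1.2 Contributions

The main contributions are Theorems 4.1 and 5.4 and their consequences for heat kernels. The examples in Section 6 adapt known methods. The first combines the McBryan–Spencer bound [19] with the vortex ball construction [16, 22]. The second uses the randomly shifted grid embedding [15], applied to persistence diagrams in [6].

### 1.3 Organization

Section 2 fixes notation. Section 3 studies the zeros of the heat law. Section 4 proves the bound for all times, and Section 5 proves the sharp bound for long times. Section 6 gives the examples, and Section 7 discusses limitations.

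## 2 Background and notation

### 2.1 Virtual persistence diagrams

Let $X_n=\{(b,d)\in\mathbb Z^2:0\le b\le d\le n\}$, let $A$ be its diagonal, and put $V=X_n/A$. The quotient metric is
$$
\overline d_1(x,y)=\min\{\|x-y\|_\infty,\ d(x,A)+d(y,A)\}.
$$
Call $u,v\in V$ *neighbors*, written $u\sim v$, if $\overline d_1(u,v)=1$. Then $\overline d_1$ is the path metric of this relation, and each vertex other than $[A]$ has at most nine neighbors.

The group $K(X_n,A)$ is free abelian on the elements $e_v$ with $v\ne[A]$, and we put $e_{[A]}=0$. The norm $|\gamma|=\rho(\gamma,0)$ is the least cost $\sum_i\overline d_1(u_i,v_i)$ of an expression $\gamma=\sum_i(e_{u_i}-e_{v_i})$. In particular, $\rho(e_u,e_v)=\overline d_1(u,v)$. Translation invariance and the triangle inequality give
$$
L(k)=\max_{u\sim v}\delta_k(e_u,e_v). \tag{1}
$$

For $n\ge6r$, define
$$
Q=\{0,\dots,2r\}\times\{n-2r,\dots,n\},\qquad N=|Q|=(2r+1)^2 .
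$$
Every point of $Q$ has distance at least $r$ from $A$, so $\overline d_1$ is the $\ell^\infty$ metric on $Q$. Paths and components in $Q$ always refer to $\sim$, and not to the conductances. For $U\subseteq Q$, let $\partial U$ be the set of vertices of $Q\setminus U$ with a neighbor in $U$.

The Hex theorem [13] implies that every two-coloring of $Q$ has a monochromatic path joining two opposite sides.

### 2.2 Heat kernels

Let $w$ be conductances on $V$, and let $\mu$ be the Haar probability measure on the torus of phases $\theta\in(\mathbb R/2\pi\mathbb Z)^V$ with $\theta_{[A]}=0$. Following [9], put
$$
\lambda(\theta)=2\sum_{\{u,v\}}w_{uv}\bigl(1-\cos(\theta_u-\theta_v)\bigr),\qquad
k_t(\alpha,\beta)=\int e^{i\langle\alpha-\beta,\theta\rangle}e^{-t\lambda(\theta)}\,d\mu(\theta).
$$
This includes every graph model allowed in [9]. Write $\mathbb P,\mathbb E$ for the *heat law* $e^{-t\lambda}d\mu/k_t(0,0)$. Then
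$$
\delta_t(e_x,e_y)^2=2-2\,\mathbb E\cos(\theta_x-\theta_y).
$$
Ginibre's inequality [14] states that this expectation is nondecreasing in each coupling $tw_{uv}\ge0$.

### 2.3 Prerequisite potential theory

Let
$$
\mathcal E(f,g)=\sum_{\{u,v\}}w_{uv}(f(u)-f(v))(g(u)-g(v)),\qquad \mathcal E(f)=\mathcal E(f,f),
$$
and let $R$ be the effective resistance. We use the following standard facts [18]. The function $R$ is a metric, and $|f(u)-f(v)|^2\le R(u,v)\mathcal E(f)$. The unit-current potential
$$
g_{xy}(v)=\tfrac12\bigl(R(x,v)+R(x,y)-R(y,v)\bigr)
$$
satisfies $\mathcal E(f,g_{xy})=f(y)-f(x)$ for all $f$. Its formula also gives
$$
g_{xy}(x)=0,\qquad g_{xy}+g_{yx}=R(x,y),\qquad |g_{xy}(u)-g_{xy}(v)|\le R(u,v). \tag{2}
$$

## 3 Zeros of the heat law

Multiply all the spins $e^{i\theta_v}$ by one independent uniform rotation, and call the results $z_v$. Their joint density is proportional to
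$$
F(z)=\exp\Bigl(\sum_{u\ne v}tw_{uv}\frac{z_u}{z_v}\Bigr)=\lim_{m\to\infty}F^{(m)}(z),\qquad
F^{(m)}(z)=\prod_{u\ne v}\Bigl(1+\frac{tw_{uv}z_u}{mz_v}\Bigr)^m,
$$
where the indices run over ordered pairs.

For nonempty $S\subseteq V$, let $F_S$ and $F^{(m)}_S$ be the constant terms in the variables outside $S$. On the torus, $F_S$ is positive and proportional to the density of $z_S$. We have $F_S^{(m)}\to F_S$ locally uniformly on $(\mathbb C\setminus\{0\})^S$. All these functions are invariant under scaling all variables by the same factor, and under inverting all variables.

### 3.1 Maximum principle

**Lemma 3.1.** *If all $z_v$ with $v\in S$ lie in one open half-plane whose boundary contains $0$, then $F_S^{(m)}(z_S)\ne0$.*

*Proof.* By scaling, take the upper half-plane $\mathbb H$. Each factor of $F^{(m)}$ has the form $(z_v+az_u)/z_v$ with $a\ge0$. Hence, for large $M$, the function $F^{(m)}\prod_vz_v^M$ is a polynomial with no zeros in $\mathbb H^V$.

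Differentiating such a polynomial, or setting one variable to zero, gives another such polynomial or the zero polynomial [26, Lemma 2.4]. For each $v\notin S$, differentiate $M$ times in $z_v$ and set $z_v=0$. The result is a positive multiple of $F_S^{(m)}\prod_{v\in S}z_v^M$. It is not the zero polynomial, because the constant term of $F^{(m)}$ is at least $1$. ∎

The next lemma says that conditioning on phases in a short arc cannot make a low harmonic of another phase negative.

**Lemma 3.2.** *Let $x\in S\subseteq V$, let $y\in V$, and let $q\ge1$ be an integer. If $|\arg(z_v/z_x)|<\pi/(2q)$ for all $v\in S$, then*
$$
\mathbb E\bigl[\operatorname{Re}(z_y/z_x)^q\mid z_S\bigr]\ge0 .
$$

*Proof.* We may assume that $y\notin S$ and $z_x=1$. Put $\psi=\max_{v\in S}|\arg z_v|$, and let $\Sigma$ be the closed convex cone $\{|\arg\zeta|\le\psi\}\cup\{0\}$.

For large $M$, the function $P(\zeta)=\zeta^MF^{(m)}_{S\cup\{y\}}(z_S,\zeta)$ is a polynomial. Any $\zeta\notin-\Sigma$ shares an open half-plane with all the $z_v$, $v\in S$. By Lemma 3.1, the zeros of $P$ lie in $-\Sigma$, and $P^{(M)}(0)=M!\,F_S^{(m)}(z_S)\ne0$. The Gauss–Lucas theorem now gives
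$$
P^{(M)}(\zeta)=P^{(M)}(0)\prod_j(1+b_j\zeta),\qquad b_j\in\Sigma .
$$

In $F^{(m)}_{S\cup\{y\}}(z_S,\zeta)$, the ratio of the coefficient of $\zeta^q$ to that of $\zeta^0$ is therefore a positive multiple of the $q$th elementary symmetric function of the $b_j$. Since $q\psi<\pi/2$, this ratio has nonnegative real part. As $m\to\infty$, it converges to $\mathbb E[z_y^{-q}\mid z_S]$. ∎

### 3.2 Two-point estimates

**Lemma 3.3.** *Let $x\ne y$, $\Theta=\arg(z_y/z_x)\in(-\pi,\pi]$, and $\delta=\delta_t(e_x,e_y)$. For $\varepsilon>0$ and integers $q\ge1$,*
$$
\mathbb P(|\Theta|\ge\varepsilon)\le Ce^{-c\varepsilon^2/\delta^2},\qquad
\mathbb E\cos(q\Theta)\le Ce^{-c\min\{q,\ q^2\delta^2\}} .
$$

*Proof.* Put $p(\zeta)=F_{\{x,y\}}(1,\zeta)/F_{\{x,y\}}(1,1)$, and define $p_m$ from $F^{(m)}$ in the same way. By inversion symmetry, $p_m$ is a polynomial in $\xi=(\zeta+\zeta^{-1})/2$. By Lemma 3.1, it vanishes only for negative $\zeta$, where $\xi\le-1$. Hence
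$$
p_m=\prod_j\bigl(1+d_j(\xi-1)\bigr),\qquad 0<d_j\le\tfrac12,\qquad \sum_jd_j=p_m''(1)\longrightarrow D:=p''(1).
$$

Let $\zeta=e^{s+i\phi}$ with $|s|\le1$ and $|\phi|\le\pi$. Put $a=\cosh s-1\le1$ and $b=1-\cos\phi\le2$. Then $\operatorname{Re}(\xi-1)=a-b-ab$ and $|\xi-1|=a+b$. Using $|1+u|\le\exp(\operatorname{Re}u+|u|^2/2)$, we bound the modulus of the $j$th factor by
$$
\exp\Bigl(d_j\bigl(a-b-ab+\tfrac14(a+b)^2\bigr)\Bigr)
\le\exp\Bigl(d_j\bigl(\tfrac54a-\tfrac12b\bigr)\Bigr)
\le\exp\bigl(d_j(s^2-\phi^2/\pi^2)\bigr).
$$
For $s=0$, the factors equal $1-d_jb\in[0,1]$. Passing to the limit gives
$$
|p(e^{s+i\phi})|\le e^{D(s^2-\phi^2/\pi^2)},\qquad p(e^{i\phi})\ge1-D\phi^2/2 . \tag{3}
$$

Put $D_1=1+D$. By (3) and positivity, $Z=\int_{-\pi}^\pi p(e^{i\phi})\,d\phi\ge cD_1^{-1/2}$. The density of $\Theta$ is thus at most $C\sqrt{D_1}\,e^{-D_1\phi^2/\pi^2}$. Since $\delta^2=\mathbb E|e^{i\Theta}-1|^2$, this implies $c/D_1\le\delta^2\le C/D_1$, and the tail bound follows.

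Finally, a contour shift gives, for $0\le s\le1$,
$$
\mathbb E\cos(q\Theta)=\frac{e^{-qs}}Z\int_{-\pi}^{\pi}p(e^{s+i\phi})e^{-iq\phi}\,d\phi\le Ce^{D_1s^2-qs}.
$$
Take $s=\min\{1,q/(2D_1)\}$. ∎

## 4 Compression bounds for heat kernels

If neighboring phases are close, the Hex theorem produces a long path of almost constant phase. We use the maximum principle to show that such a path is very unlikely unless its endpoints are close in kernel distance.

### 4.1 Arbitrary conductances and times

**Theorem 4.1.** *Let $n\ge6r$. For all conductances and all $t>0$, there are $x,y\in Q$ with $\overline d_1(x,y)=2r$ and*
$$
\delta_t(e_x,e_y)\le CL_t(\log r)^{3/2}.
$$
*If $L_t(\log r)^{3/2}\le c$, they can be chosen with $\delta_t(e_x,e_y)\le CL_t\log r$.*

*Proof.* Write $L=L_t$ and $\ell=\log r$, so that $\ell\ge\log2$ and $\log N\le C\ell$. Since $\delta_t\le2$, the first assertion follows from the second. Assume $L\ell^{3/2}\le c_1$, and put
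$$
q=\Bigl\lfloor\frac{c_0}{L\sqrt\ell}\Bigr\rfloor,\qquad \varepsilon=\frac{\pi}{4q}.
$$
We choose the absolute constant $c_0$ first and $c_1$ last, small enough in particular that $q\ge1$.

Let $G$ be the event that $|\arg(z_u/z_v)|<\varepsilon$ for all neighbors $u,v\in Q$. There are at most $4N$ such pairs. By Lemma 3.3, for small enough $c_0$,
$$
\mathbb P(G^c)\le CNe^{-c\ell/c_0^2}\le\frac1{20N}. \tag{4}
$$

Divide the circle into $8q$ half-open arcs of length $\varepsilon$, colored alternately with two colors. Give $v\in Q$ the color of the arc containing $z_v$. On $G$, neighbors of the same color have their spins in the same arc. By the Hex theorem, some path joining opposite sides of $Q$ then has all its spins in one arc.

For $x\in Q$, let $T_x$ be the component of $x$ in
$$
\{v\in Q:|\arg(z_v/z_x)|<\varepsilon\}.
$$
We have shown that, on $G$, the event $y\in T_x$ occurs for one of at most $2N$ pairs $x,y$ on opposite sides. Hence some deterministic pair satisfies
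$$
\mathbb P\bigl(G\cap\{y\in T_x\}\bigr)\ge\frac1{4N}. \tag{5}
$$

Fix this pair and put $\Theta=\arg(z_y/z_x)$. Let $G'$ be the event that $|\arg(z_v/z_x)|<2\varepsilon$ for all $v\in T_x\cup\partial T_x$. Then $G\subseteq G'$.

For each fixed set $T$, the event $G'\cap\{T_x=T\}$ depends only on the spins in $S=T\cup\partial T$. On this event, Lemma 3.2 gives $\mathbb E[\cos(q\Theta)\mid z_S]\ge0$. If also $y\in T$, then $\cos(q\Theta)\ge\cos(\pi/4)>1/2$. Summing over $T$ and using (4) and (5), we obtain
$$
\mathbb E\cos(q\Theta)\ge\tfrac12\,\mathbb P\bigl(G'\cap\{y\in T_x\}\bigr)-\mathbb P\bigl((G')^c\bigr)
\ge\frac1{8N}-\frac1{20N}.
$$

Lemma 3.3 now gives $\min\{q,\ q^2\delta_t(e_x,e_y)^2\}\le C_1\ell$, where $C_1$ does not depend on $c_1$. For small enough $c_1$ we have $q>C_1\ell$. Therefore
$$
\delta_t(e_x,e_y)\le\frac{\sqrt{C_1\ell}}q\le CL\ell .\qquad∎
$$

**Remark 4.2.** The least constant in the inequality $\operatorname{Lip}(f)\le\Lambda\|f\|_{\mathcal H_t}$ on the heat RKHS $\mathcal H_t$ is $\Lambda=\sqrt{k_t(0,0)}\,L_t$. For the pair in Theorem 4.1, every $f\in\mathcal H_t$ satisfies
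$$
|f(e_x)-f(e_y)|\le C\,\frac{(\log r)^{3/2}}r\,\Lambda\,\|f\|_{\mathcal H_t}\,\rho(e_x,e_y).
$$
The Lipschitz bounds of [9] thus lose a factor $cr/(\log r)^{3/2}$ on this pair, even after their constants are made optimal. The random Fourier features of [9] are unbiased, so their mean squared distances obey the corresponding bound.

### 4.2 Mixtures over time

**Corollary 4.3.** *Let $n\ge6r$ and fix the conductances. Let $k=\int k_t\,d\eta(t)$ for a nonzero finite positive Borel measure $\eta$ on $[0,\infty)$. Then*
$$
\omega_k(r)^2\le CL(k)(\log r)^{3/2}.
$$

*Proof.* We have $\delta_k^2=\int\delta_t^2\,d\eta'(t)$ for the probability measure $d\eta'=k_t(0,0)\,d\eta/k(0,0)$. Put $p=L(k)(\log r)^{3/2}>0$. We may assume $p<1$. Choose $s$ with $\eta'([0,s))\le p\le\eta'([0,s])$.

By Ginibre's inequality, $\delta_t(e_u,e_v)$ is nonincreasing in $t$. Hence (1) gives $pL_s^2\le L(k)^2$. Take the pair $x,y$ from Theorem 4.1 at time $s$. That theorem holds trivially for $s=0$, when all nonzero distances are equal. Then
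$$
\delta_k(e_x,e_y)^2\le4p+\delta_s(e_x,e_y)^2\le4p+\frac{CL(k)^2(\log r)^3}p=(4+C)p.\qquad∎
$$

## 5 Effective resistance and long times

At long times, the squared kernel distance between intervals is asymptotically proportional to effective resistance. We bound this resistance by covering a central part of $Q$ with sublevel sets of potentials. Raising the level by a constant will halve the number of sets required.

### 5.1 Central sets

A nonempty connected set $Y\subseteq Q$ is *central* if every component of $Q\setminus Y$ has fewer than $N/2$ vertices. A *disc* is a nonempty connected set $D\subseteq Q$ with connected complement and $|D|<N/2$.

Recall that $N$ is odd. If $B$ is nonempty, connected, and not central, then one component of $Q\setminus B$ has more than $N/2$ vertices. Let $\widehat B$ be the complement of that component. It is a disc containing $B$, and $\partial\widehat B\subseteq\partial B$.

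**Lemma 5.1.** *Let $D$ be a disc.*

1. *The set $\partial D$ is connected.*
2. *If $B\supseteq\partial D$ is connected and not central, then $\widehat B\supsetneq D$.*
3. *No central set is contained in $D$. A central set that meets $D$ also meets $\partial D$.*

*Proof.* Part 1 is the boundary-connectivity argument of [25]. Suppose $\partial D$ splits into nonempty parts $P,P'$ with no edge between them. Every triangle contains zero or two edges from $D$ to $P$. Triangles generate the cycle space of $Q$ modulo $2$, so every cycle contains an even number of such edges. But a cycle that leaves $D$ through $P$ and returns through $P'$ contains exactly one.

For part 2, the connected set $Q\setminus\widehat B$ avoids $\partial D$ and is larger than $D$, so it avoids $D$. Thus $\widehat B\supseteq D\cup\partial D$.

For part 3, a central set must meet the connected set $Q\setminus D$, which has more than $N/2$ vertices. The second assertion then follows from connectedness. ∎

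**Lemma 5.2.** *Any two central sets intersect, and each has $\ell^\infty$ diameter at least $r$. For every $U\subseteq Q$, either $U$ or $Q\setminus U$ contains a central set.*

*Proof.* A central set disjoint from another central set $Y$ would lie in a component of $Q\setminus Y$, which is a disc. A set of diameter less than $r$ lies in a box with at most $r$ vertices per side, which is also a disc. Both cases contradict Lemma 5.1(3).

Suppose no component of $U$ or of $Q\setminus U$ is central. Choose such a component $B$ with $\widehat B$ maximal. The connected set $\partial\widehat B\subseteq\partial B$ lies in a single component $B'$ of the opposite set. Then $\widehat{B'}\supsetneq\widehat B$ by Lemma 5.1(2), a contradiction. ∎

### 5.2 Halving a cover

Put $H=14400$. A family $\mathcal G$ of potentials $g_{xy}$ *covers at level $\ell$* if $\bigcup_{g\in\mathcal G}\{v\in Q:g(v)\le\ell\}$ contains a central set.

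**Lemma 5.3.** *Suppose $R(u,v)\le1$ for all neighbors $u,v\in Q$. If a family $\mathcal G$ of $m$ potentials covers at level $\ell$, then a subfamily of at most $\max\{1,m/2\}$ potentials covers at level $\ell+H$.*

*Proof.* For $g=g_{xy}\in\mathcal G$, put $f_g=\min\{H,(g-\ell)_+\}$. This is a nondecreasing 1-Lipschitz function of $g$, so
$$
\mathcal E(f_g)\le\mathcal E(f_g,g)=f_g(y)-f_g(x)\le H .
$$
On the whole vertex set, define
$$
\sigma(u,v)=\max_{g\in\mathcal G}|f_g(u)-f_g(v)|,\qquad h=\min_{g\in\mathcal G}f_g .
$$
The pseudometric $\sigma$ satisfies $\sum_{\{u,v\}}w_{uv}\sigma(u,v)^2\le mH$. By (2), it is at most $1$ on neighbors in $Q$. The function $h$ is 1-Lipschitz for $\sigma$ and vanishes on a central set $Y$.

*Step 1: an area bound.* For $u\in Q$, let $s(u)\le1$ be the largest value of $\sigma(u,v)$ over its neighbors $v\in Q$. Examine the vertices with $s(u)>0$ in order of decreasing $s(u)$. Select $u$ if $\sigma(u,u_i)\ge2s_i$ for all previously selected vertices $u_i$, where $s_i=s(u_i)$.

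Every $u$ with $s(u)>0$ then has an index $i=i(u)$ with $\sigma(u,u_i)<2s_i$ and $s(u)\le s_i$. Thus $u$ and all its neighbors in $Q$ have $\sigma$-distance less than $3s_i$ from $u_i$.

The functions $b_i=(s_i-\sigma(u_i,\cdot))_+$ have disjoint supports. Each changes by $s_i$ between $u_i$ and one of its neighbors, so $\mathcal E(b_i)\ge s_i^2$. On any pair $u,v$, at most two of the $b_i$ change, each by at most $\sigma(u,v)$. Therefore
$$
\sum_is_i^2\le2mH. \tag{6}
$$

*Step 2: heavy vertices.* Call $p\in Q$ *heavy* if
$$
h(p)\le\frac H{10}\qquad\text{and}\qquad\sum_{i:\ \sigma(p,u_i)\le H/4}s_i^2\ge\frac{H^2}{3600}.
$$
Take a maximal set $Z$ of heavy vertices with pairwise $\sigma$-distances greater than $H/2$. By (6), $|Z|\le7200m/H=m/2$.

For each $p\in Z$, choose $g$ with $f_g(p)\le H/10$. Within $\sigma$-distance $H/2$ of $p$, we have $f_g<H$ and hence $g<\ell+H$. The sublevel sets of these potentials contain all heavy vertices. This proves the lemma if the heavy vertices contain a central set.

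*Step 3: growing a disc.* Otherwise, Lemma 5.2 gives a central set $Y'$ without heavy vertices, and a vertex $z\in Y\cap Y'$. Choose a maximal disc $D\ni z$ whose boundary has $\sigma$-diameter at most $H/10$. Such a disc exists because $\{z\}$ qualifies.

By Lemma 5.1(3), $\partial D$ meets both $Y$ and $Y'$. Take $p\in\partial D\cap Y'$. Then $h(p)\le H/10$, so the second condition for heaviness fails at $p$.

For $\tau\in[H/10,H/5]$, put
$$
I(\tau)=\{i:|\sigma(p,u_i)-\tau|<3s_i\}.
$$
These indices satisfy $\sigma(p,u_i)\le H/4$, and each belongs to $I(\tau)$ for a set of $\tau$ of length at most $6s_i$. Averaging gives a value of $\tau$ with
$$
\sum_{i\in I(\tau)}s_i\le\frac{10}H\cdot\frac{6H^2}{3600}=\frac H{60}.
$$

Let $B$ be the component of $\{v\in Q:\sigma(p,v)\le\tau\}$ containing the connected set $\partial D$. Suppose $B$ is not central. Each $u\in\partial\widehat B$ satisfies $\sigma(p,u)>\tau$ and has a neighbor $v$ with $\sigma(p,v)\le\tau$. Hence $s(u)>0$ and $i(u)\in I(\tau)$.

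Join any two vertices of $\partial\widehat B$ by a path in this connected set. Along the path, repeatedly jump to the last vertex having the current index, and then take one more step unless the path has ended. Each index $i$ is used at most once, at $\sigma$-cost at most $6s_i$. Thus $\partial\widehat B$ has $\sigma$-diameter at most $H/10$. By Lemma 5.1(2), this contradicts the maximality of $D$.

Therefore $B$ is central. A potential with $f_g(p)\le H/10$ satisfies $f_g<H$ on $B$, so it alone covers at level $\ell+H$. ∎

### 5.3 The sharp bound

Lemmas 5.1–5.3 use no property of the vertices outside $Q$, so we state the next result for a general network.

**Theorem 5.4.** *Consider any finite connected electrical network whose vertex set contains a square $Q\subset\mathbb Z^2$ with $(2r+1)^2$ points. Suppose $R(u,v)\le1$ whenever $u,v\in Q$ and $\|u-v\|_\infty=1$. Then there are $x,y\in Q$ with*
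$$
\|x-y\|_\infty\ge r,\qquad R(x,y)\le C\log r .
$$

*Proof.* Put $\ell_*=H\lceil\log_2N\rceil$. Call $x\in Q$ *good* if, for some $y\in Q$, the single potential $g_{xy}$ does not cover at level $\ell_*$.

Suppose the good vertices contain a central set. Choose one such potential for each good vertex. Since $g_{xy}(x)=0$, this family of at most $N$ potentials covers at level $0$. Applying Lemma 5.3 a total of $\lceil\log_2N\rceil$ times shows that one member covers at level $\ell_*$, a contradiction.

By Lemma 5.2, there are therefore vertices $x,y$ that are not good and satisfy $\|x-y\|_\infty\ge r$. Both $\{g_{xy}\le\ell_*\}$ and $\{g_{yx}\le\ell_*\}$ contain central sets, so they share a vertex $v$. By (2),
$$
R(x,y)=g_{xy}(v)+g_{yx}(v)\le2\ell_* .\qquad∎
$$

**Theorem 5.5.** *Let $n\ge6r$. For all fixed conductances,*
$$
\limsup_{t\to\infty}\frac{\omega_t(r)}{L_t}\le C\sqrt{\log r}.
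$$

*Proof.* By connectivity, $\lambda$ vanishes only at $\theta=0$. Near that point it equals $\mathcal E(\theta)+O(|\theta|^4)$, and $\mathcal E$ is positive definite on $\{\theta_{[A]}=0\}$. Laplace's method gives
$$
t\,\delta_t(e_u,e_v)^2\longrightarrow\tfrac12R(u,v)\qquad(u,v\in V).
$$
By (1), $tL_t^2\to\frac12\max_{u\sim v}R(u,v)$. Rescale the conductances so that this maximum equals $1$, and apply Theorem 5.4. ∎

## 6 Examples

### 6.1 Nearest-neighbor conductances

In this subsection, $w_{uv}=1$ for $u\sim v$, and $w_{uv}=0$ otherwise. We show that this choice separates all virtual diagrams at the rate in Theorem 5.5.

**Lemma 6.1.** *For every nonzero $\gamma\in K(X_n,A)$, there is a 1-Lipschitz function $f:V\to\mathbb R$ with $f([A])=0$ such that*
$$
\langle\gamma,f\rangle\ge c\log(2|\gamma|),\qquad \mathcal E(f)\le C\langle\gamma,f\rangle .
$$

*Proof.* Put $M=\sum_{v\ne[A]}|\gamma_v|$ and $\ell=\log_2(2|\gamma|)$. If $M\ge\ell/10$, take $f=\frac12\operatorname{sgn}\gamma$. Then $\langle\gamma,f\rangle=M/2$ and $\mathcal E(f)\le9M$.

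Otherwise $\ell>10$. The integer $J=\lfloor\ell/4\rfloor$ then satisfies $M<J+1$ and $2^{J+2}M^2<|\gamma|$.

Let $P=\operatorname{supp}\gamma\cup\{[A]\}$. A *$j$-cluster* is a component of the graph on $P$ that joins points at distance at most $2^{j+2}$. Call a cluster *charged* if it omits $[A]$ and the sum of $\gamma$ over it is nonzero. If no $J$-cluster were charged, transport within clusters would give $|\gamma|\le2^{J+2}M^2$. Moreover, every charged $(j+1)$-cluster contains a charged $j$-cluster. We thus obtain charged $j$-clusters $P_0\subseteq\dots\subseteq P_J$, with sums $q_j\ne0$. Define
$$
f_j=\min\bigl\{1,\ (2-2^{-j}\overline d_1(\cdot,P_j))_+\bigr\},\qquad f=\sum_{j=0}^J\operatorname{sgn}(q_j)f_j .
$$

The function $f_j$ equals $1$ on $P_j$ and vanishes on $P\setminus P_j$. Hence $f([A])=0$ and $\langle\gamma,f\rangle\ge J+1$. If $f_j$ changes across an edge, then every $f_i$ with $i>j$ equals $1$ at both endpoints. So $f$ is 1-Lipschitz and $\mathcal E(f)=\sum_j\mathcal E(f_j)$.

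Fix a minimum spanning tree of $P$. Let $a_j$ be the total length of its edges of length at most $2^{j+2}$. These edges connect $P_j$, so $P_j$ has a closed tour of length at most $2a_j$. It is therefore covered by at most $1+2a_j2^{-j}$ balls of radius $2^j$ centered in $P_j$.

The concentric balls of radius $3\cdot2^j$ avoid $[A]$, contain the support of $f_j$, and have at most $C4^j$ vertices each. Thus $\mathcal E(f_j)\le C(1+a_j2^{-j})$. The tree has at most $M$ edges, so $\sum_ja_j2^{-j}\le8M$. It follows that $\mathcal E(f)\le C(J+1)$. ∎

**Theorem 6.2.** *For unit nearest-neighbor conductances, every $n\ge1$, and every $t\ge1$,*
$$
L_t\le\frac C{\sqrt t},\qquad \frac{k_t(\gamma,0)}{k_t(0,0)}\le(2|\gamma|)^{-c/t}\quad(\gamma\ne0).
$$
*In particular, $\omega_t(r)/L_t\ge c\sqrt{\log r}$ whenever $t\ge\max\{1,\log r\}$.*

*Proof.* Let $u\sim v$. By Ginibre's inequality, deleting all other edges does not decrease $\delta_t(e_u,e_v)$. Hence
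$$
\delta_t(e_u,e_v)^2\le\frac{\int_{-\pi}^\pi(2-2\cos\phi)e^{2t\cos\phi}\,d\phi}{\int_{-\pi}^\pi e^{2t\cos\phi}\,d\phi}\le\frac Ct .
$$

Let $g$ be real and 1-Lipschitz with $g([A])=0$. Shifting the contour from $\theta$ to $\theta+ig$, as in [19], gives
$$
\frac{k_t(\gamma,0)}{k_t(0,0)}
\le\exp\Bigl(-\langle\gamma,g\rangle+2t\sum_{\{u,v\}}w_{uv}\bigl(\cosh(g(u)-g(v))-1\bigr)\Bigr)
\le e^{-\langle\gamma,g\rangle+2t\mathcal E(g)} .
$$
Take $g=f/(4C_2t)$, where $f$ comes from Lemma 6.1 and $C_2\ge1$ is the constant in its energy bound. The exponent is at most $-\langle\gamma,f\rangle/(8C_2t)$, which proves the kernel bound. For $t\ge\max\{1,\log r\}$, it gives $\omega_t(r)^2\ge c(\log r)/t$. ∎

### 6.2 A Gaussian kernel

**Proposition 6.3.** *For every $n\ge1$ and $r\ge2$, there is a translation-invariant positive definite kernel $k$ on $K(X_n,A)$ with $\omega_k(r)\ge1$ and $L(k)\le C\sqrt{\log r/r}$.*

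*Proof.* Let $J$ be the largest integer with $2^{J+1}\le r$. Translate the nested dyadic partitions of $\mathbb Z^2$ by a uniform element of $\{0,\dots,2^J-1\}^2$. Let $\mathcal D_j$ consist of the squares of side $2^j$ that avoid $A$. With $\mathbb E$ denoting the average over translations, put
$$
\Psi(\gamma)=\mathbb E\sum_{j=0}^J2^j\sum_{S\in\mathcal D_j}\Bigl(\sum_{v\in S}\gamma_v\Bigr)^2,\qquad
k(\alpha,\beta)=e^{-2^{-J}\Psi(\alpha-\beta)} .
$$
The kernel is positive definite because $\Psi$ is a nonnegative quadratic form.

Neighboring lattice points lie in different squares of side $2^j$ with probability at most $2^{1-j}$. Hence $\Psi(e_u-e_v)\le4(J+1)$ for $u\sim v$, where $[A]$ is represented by a neighboring diagonal point. This gives the bound on $L(k)$.

Suppose $\Psi(\gamma)<2^J$. For some translation, the sum defining $\Psi$ is less than $2^J$, so $\gamma$ sums to zero on every square of $\mathcal D_J$. Match opposite signs within squares, from small squares to large. Send the unmatched points of a square to $A$ as soon as that square meets $A$.

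Exactly $|\sum_{v\in S}\gamma_v|$ points remain unmatched in $S\in\mathcal D_j$. Each point disposed of at the next scale costs at most $2^{j+1}$. Since the sums are integers,
$$
|\gamma|\le\sum_{j<J}2^{j+1}\sum_{S\in\mathcal D_j}\Bigl(\sum_{v\in S}\gamma_v\Bigr)^2<2^{J+1}\le r .
$$
Consequently, $|\gamma|\ge r$ implies $\delta_k(\gamma,0)^2\ge2-2/e>1$. ∎

## 7 Conclusion

For $n\ge6r$, every heat kernel has $\omega_t(r)/L_t\le C(\log r)^{3/2}$, and the optimal order at long times is $\sqrt{\log r}$. The limit already appears on diagrams with one interval. It comes from the heat construction, since a Gaussian kernel on the same group attains order $\sqrt{r/\log r}$.

At finite times, we do not determine the optimal power of $\log r$, which lies between $1/2$ and $3/2$. The time needed to reach the regime of Theorem 5.5 may depend on the conductances and on $n$. Our constants are not optimized, so the results give no useful numerical bound for small grids. Corollary 4.3 covers mixtures over time, but not mixtures over different conductances.

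The main remaining question is whether $\omega_t(r)\le CL_t\sqrt{\log r}$ holds uniformly in the conductances and the time.

## References

1. J. F. Aarnes, Quasi-states and quasi-measures, *Adv. Math.* 86 (1991).
2. J. Aru, A. Sepúlveda, W. Werner, On bounded-type thin local sets of the two-dimensional Gaussian free field, *J. Inst. Math. Jussieu* 18 (2019).
3. P. Bubenik, A. Elchesen, Virtual persistence diagrams, signed measures, Wasserstein distances, and Banach spaces, *J. Appl. Comput. Topol.* 6 (2022).
4. L. Buhovsky, A. Logunov, S. Tanny, Poisson brackets of partitions of unity on surfaces, *Comment. Math. Helv.* 95 (2020).
5. M. Carrière, U. Bauer, On the metric distortion of embedding persistence diagrams into separable Hilbert spaces, arXiv:1806.06924.
6. S. Chen, Y. Wang, Approximation algorithms for 1-Wasserstein distance between persistence diagrams, arXiv:2104.07710.
7. M. Disertori, M. Mihailescu, Asymptotic long-range order for the XY-model on random geometric graphs, arXiv:2609.02618.
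8. F. Dunlop, Analyticity of the pressure for Heisenberg and plane rotator models, *Comm. Math. Phys.* 69 (1979).
9. C. Fanning, M. E. Aktas, Reproducing kernel Hilbert spaces for virtual persistence diagrams, arXiv:2512.07282.
10. C. Fanning, M. Aktas, Random walks on virtual persistence diagrams, arXiv:2603.02117.
11. C. Fanning, M. Aktas, Gaussian kernels on virtual persistence diagrams, arXiv:2602.15153.
12. J. Fröhlich, T. Spencer, The Kosterlitz–Thouless transition in two-dimensional abelian spin systems and the Coulomb gas, *Comm. Math. Phys.* 81 (1981).
13. D. Gale, The game of Hex and the Brouwer fixed-point theorem, *Amer. Math. Monthly* 86 (1979).
14. J. Ginibre, General formulation of Griffiths' inequalities, *Comm. Math. Phys.* 16 (1970).
15. P. Indyk, N. Thaper, Fast image retrieval via embeddings, *Workshop on Statistical and Computational Theories of Vision* (2003).
16. R. L. Jerrard, Lower bounds for generalized Ginzburg–Landau functionals, *SIAM J. Math. Anal.* 30 (1999).
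17. E. H. Lieb, A. D. Sokal, A general Lee–Yang theorem for one-component and multicomponent ferromagnets, *Comm. Math. Phys.* 80 (1981).
18. R. Lyons, Y. Peres, *Probability on Trees and Networks*, Cambridge University Press (2016).
19. O. A. McBryan, T. Spencer, On the decay of correlations in SO(n)-symmetric ferromagnets, *Comm. Math. Phys.* 53 (1977).
20. C. M. Newman, Inequalities for Ising models and field theories which obey the Lee–Yang theorem, *Comm. Math. Phys.* 41 (1975).
21. P. Papasoglu, Uryson width and volume, *Geom. Funct. Anal.* 30 (2020).
22. E. Sandier, Lower bounds for the energy of unit vector fields and applications, *J. Funct. Anal.* 152 (1998).
23. K. Sasaya, Some inequalities between Ahlfors regular conformal dimension and spectral dimensions for resistance forms, *Potential Anal.* (2024).
24. O. Schramm, S. Sheffield, Contour lines of the two-dimensional discrete Gaussian free field, *Acta Math.* 202 (2009).
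25. Á. Timár, Boundary-connectivity via graph theory, *Proc. Amer. Math. Soc.* 141 (2013).
26. D. G. Wagner, Multivariate stable polynomials: theory and applications, *Bull. Amer. Math. Soc.* 48 (2011).
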